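# The Cost of Untiming Event-Recording Automata over a Fixed Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TL\* algorithm of Lin, André, Dong, Sun and Liu learns an event-recording automaton (ERA) by first learning the minimal deterministic finite automaton (DFA) of its untimed language. Its cost is claimed not to depend on the largest guard constant $K$. We study how large this DFA can be for ERA with $n$ locations over a fixed alphabet of $k\ge2$ events. As $K\to\infty$, the worst case is $2^{(\kappa_k+o(1))nK^{k-1}}$ states, for explicit constants $\kappa_k=2,3,13/3,\dots$. Deterministic ERA approach the constant $\kappa_k$ arbitrarily closely with a number of distinct guard constants independent of $n$ and $K$, even for $n=1$. Now suppose that no guard confines a clock to a single value and that at most $g\le K$ distinct constants occur. For $n$ and $g$ above a threshold depending on $k$, the worst-case exponent is then $n\sqrt g\,K^{k-3/2}$ up to a factor $O(\log(2K/g))$, and for two events we determine it up to a constant factor. Thus the first phase of TL\*, as specified, can need a number of queries exponential in a power of $K$, with or without equality tests.

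## 1 Introduction

Automata learning builds models of systems from queries. For regular languages, Angluin's L\* algorithm [6] finds the minimal DFA in time polynomial in its size and in the length of the counterexamples. For timed systems, a natural target is the class of event-recording automata [2], in which each event has a clock measuring the time since it last occurred.

Grinchtein et al. [11] extended L\* to ERA by means of regions, at a cost that grows with the largest constant $K$. Lin et al. [12] proposed TL\* to remove this dependence. TL\* first learns the untimed language with L\* and then adds guards as counterexamples demand. Its stated query bound involves the number of zones cut out by the guards of the target, but not the size of the constants. Majumdar et al. [13] later observed that TL\* relies on a Teacher who answers from the syntax of a particular automaton. The first phase, however, is specified semantically, and its cost is governed by the size of the minimal DFA for the untimed language.

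The region automaton of Alur and Dill [1], or its version for event clocks [10], is a nondeterministic automaton for this language. The subset construction therefore gives an upper bound. For general timed automata, EXPSPACE-hardness of untimed universality [8] and of discrete-time inclusion [4] points to a doubly exponential blow-up. These results do not cover the setting for which TL\* is designed: deterministic ERA with few events and few guards, but large constants. We know of no earlier result that determines the exponent there.

In this work, we fix an alphabet of $k\ge2$ events and write $D(\mathcal A)$ for the size of the minimal DFA of the untimed language of $\mathcal A$. We prove two pairs of bounds.

- For $n$ locations and constants at most $K$, the maximum of $\log D(\mathcal A)$ is $(\kappa_k+o(1))nK^{k-1}$ as $K\to\infty$. For each $\varepsilon>0$, a fraction $1-\varepsilon$ of this is attained by deterministic ERA with boundedly many distinct constants, for every $n\ge1$ (Theorems 1 and 2).
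- Call a guard *punctual* if it confines some clock to one value. Without punctual guards, and with at most $g\le K$ distinct constants, $\log D(\mathcal A)=O(n\sqrt g\,K^{k-3/2}\log(2K/g))$. Once $n$ and $g$ exceed a constant, deterministic ERA with strict guards attain this bound up to the logarithmic factor, and including that factor when $k=2$ (Theorems 3 and 4).

So, for a bounded number of constants, punctuality is worth a factor of about $\sqrt K$ in the exponent, whatever the alphabet. Without it, each event blurs the set of possible clock values. Guards can repair the blur only near their constants, and the square root comes from balancing blur against repair.

Our constructions store counters in differences of periodically reset clocks. This technique is classical [3], and it has been used for parametric ERA [5] and with open guards [9]. We also use the timed automorphisms of Bojańczyk and Lasota [7].

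Section 2 fixes notation. Section 3 treats arbitrary guards. Section 4 treats non-punctual guards and compares our bounds with the claims made for TL\*. Section 5 concludes.

## 2 Preliminaries

Section 2.1 recalls ERA, and Section 2.2 relates their untimed languages to sets of regions. Throughout, $k=|\Sigma|\ge2$ and $K\ge1$. Logarithms are binary, and the constants in $O$ and $\Omega$ depend only on $k$.

### 2.1 Event-Recording Automata and Untimed Languages

Each letter $a\in\Sigma$ has a clock $x_a$. It shows the time since the last $a$, or since the start if there has been none. A *guard* is a satisfiable conjunction of constraints $x_a\sim c$ with $c\in\mathbb N$ and ${\sim}\in\{<,\le,\ge,>\}$. We view it as a product $I=\prod_aI_a$ of intervals in $[0,\infty)$. It is *punctual* if some $I_a$ is a single point.

**Definition 1. (Event-Recording Automata)** [2]. An ERA $\mathcal A$ has a finite set of locations, an initial location $l_0$, a set of accepting locations, and finitely many transitions $(l,b,I,l')$, where $b\in\Sigma$ and $I$ is a guard. It is *deterministic* if distinct transitions with the same source and letter have disjoint guards.

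As in [12], a deterministic ERA need not be complete. Completing it adds one location.

A *configuration* is a pair $(l,p)$ with $p\in\mathbb R^\Sigma$, where $p_a$ is the time of the last reset of $x_a$. A transition $(l,b,I,l')$ leads from $(l,p)$ to $(l',p[b:=t])$ whenever $t-p_a\in I_a$ for all $a$. Since the origin of time is immaterial, all configurations $(l_0,(t,\dots,t))$ are initial.

For $w\in\Sigma^*$, let $\mathrm{Post}_w(Z)$ be the set of configurations reached from $Z$ by reading $w$ with some timing. Let $S_w$ be the set reached in this way from the initial configurations. The *untimed language* consists of the words $w$ for which $S_w$ contains a configuration with an accepting location. We call these words *accepted*. The number of their Myhill–Nerode classes is $D(\mathcal A)$.

### 2.2 Faces and Regions

The *unit class* of a real number is the set $\{z\}$ or $(z,z+1)$, with $z\in\mathbb Z$, that contains it. A *unit box* is a product of unit classes.

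**Definition 2. (Faces).** Vectors $p,p'$ lie in the same *face* if $p_a-p_b$ and $p'_a-p'_b$ have the same unit class for all $a,b$. A face of configurations also fixes the location. A face and its members are *bounded* if $\max p-\min p\le K$.

A *timed automorphism* is an increasing bijection $\theta$ of $\mathbb R$ with $\theta(t+1)=\theta(t)+1$. Faces are exactly the orbits of timed automorphisms. Indeed, these maps preserve unit classes of differences. Conversely, if $p,p'$ share a face, then $p_a+z\mapsto p'_a+z$ (for $z\in\mathbb Z$) preserves order and extends piecewise linearly. Timed automorphisms send runs to runs, so each $S_w$ is a union of faces.

The *pattern* of $p$ records which entries are congruent modulo 1, and the cyclic order of the distinct residues. Given a letter $a$, a face is specified by a pattern and by the integer parts of the differences $p_b-p_a$. Writing $S(k,j)$ for the Stirling numbers of the second kind, the number of patterns is

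$$P_k=\sum_{j=1}^kS(k,j)\,(j-1)!,\qquad\text{and we set}\qquad\kappa_k=\frac{P_k}{(k-1)!}.$$

Let $\mathcal A$ have $n$ locations and constants at most $K$. The *region* of $(l,p)$ consists of $l$ and the Alur–Dill region of the valuation $x_a=\max p-p_a$. Bounded faces are regions. Every other region that arises has one clock at $0$ and another above $K$, so there are $O(nK^{k-2})$ of these.

Let $[Z]$ be the set of regions of the members of $Z$. Region equivalence is a time-abstract bisimulation [1], so $[\mathrm{Post}_w(Z)]$ depends only on $[Z]$ and $w$. Hence

$$D(\mathcal A)\le\bigl|\{[S_w]:w\in\Sigma^*\}\bigr|.\tag{1}$$

## 3 Untiming with Arbitrary Guards

An untimed word leaves a deterministic ERA in a set of possible faces. We use this set as a memory with one bit for each face. Section 3.1 constructs an automaton in which nearly all available bits can be written and read independently, and Section 3.2 analyzes it.

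### 3.1 The Construction

Let $\Sigma=\{a_1,\dots,a_k\}$, and write $x_i,p_i$ for $x_{a_i},p_{a_i}$. The *gap vector* of $p$ is

$$y=(p_2-p_1,\ \dots,\ p_k-p_{k-1},\ p_1+K-p_k).$$

Its entries sum to $K$. Choose one gap vector for each pattern, and let $V$ consist of their translates by integer vectors of sum zero. Every face of $\mathbb R^\Sigma$ has exactly one representative in $V$, with which we identify it.

**Parameters.** Fix $\varepsilon>0$. For $0<\alpha<1/k$, let $X=\{y\in V:y_j\ge\alpha K\text{ for all }j\}$. Counting lattice points in a simplex gives

$$|X|=\kappa_k\bigl((1-k\alpha)K\bigr)^{k-1}+O(K^{k-2}).$$

Fix $\alpha$ so that $|X|\ge(1-\varepsilon)\kappa_kK^{k-1}$ for large $K$.

Group the elements of $X$ by their pattern and by the integers $\lfloor2y_j/(\alpha K)\rfloor$. The number of groups has a bound $\sigma$ that depends only on $k$ and $\alpha$. Choose $y^1,\dots,y^\sigma\in X$ so that every group is represented. Also choose $y^{\sigma+1},\dots,y^{\sigma+P_k}\in X$, one of each pattern, so that any two of them differ by at least $k$ in some entry. Put

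$$R=2(k+\sigma+1),\qquad t_s=R+10s,\qquad H=2R+10(\sigma+P_k+1).$$

We take $K$ large enough for these choices and for $\alpha K/2\ge H+\sigma+1$.

**Transitions.** The locations are the elements of $\mathbb Z_n$. All are accepting, and $0$ is initial. There are four kinds of transitions.

1. *Ticks.* Location $0$ has a loop on every letter, allowed when all clocks lie in $[1,R]$ and one of them equals $1$.
2. *Data transitions.* In location $h$, the letter $a_i$ is allowed when $x_i\in\{1,K\}$ and $H\le x_j\le K-H$ for all $j\ne i$. The target is $h+1$ if $i=1$ and $x_1=K$, and is $h$ otherwise.
3. *Scripts.* For $1\le s\le\sigma+P_k$, script $s$ consists of $k$ loops at $0$, called its *steps*. They are taken from a reference run that starts at a vector $p$ and reads $a_1,\dots,a_k$ at times $p'_1,\dots,p'_k$. Step $i$ reads $a_i$, and its guard is the unit box containing the clock valuation at that event.
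   - For a *write script* ($s\le\sigma$), take $p=(1,2,\dots,k-1,k+1+s)$ and $p'_1=p_k+t_s$, and let $p'$ have gap vector $y^s$.
   - For a *read script* ($s>\sigma$), let $p$ have gap vector $y^s$. Let $p'_1$ be the element of $p_1+\mathbb Z$ in $[p_k+t_s,\,p_k+t_s+1)$, and let $p'_i=p_i+K$ for $i\ge2$.
4. *The end loop.* Location $0$ has a loop on $a_k$ with guard $x_k=1\wedge x_1>K-H+1$.

In each reference run, the times $p_k,p'_1,\dots,p'_k$ increase by at least $10$ at each step. Since $y^s_k\ge H>R+t_s$, no clock exceeds $K$, and $x_1<K$ at step 1.

We make one correction. From the data guards, delete every unit box that can be entered by waiting after a step $i<k$ of a script. After such a step, all clock differences are within $2$ of their reference values. A data guard also fixes one clock at $1$ or $K$. So the number of deleted boxes is bounded in terms of $k$ and $\varepsilon$.

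The number of distinct constants is therefore bounded in terms of $k$ and $\varepsilon$ too. Cut all the above conditions into disjoint cells along these constants, and merge duplicate transitions. The target of a transition depends only on its source, its letter and whether $x_1=K$. Hence the resulting ERA is deterministic.

As an example, let $k=2$ and $p=(0,y)$ with $H+1\le y\le K-H$. Data transitions can read $a_1a_1a_2$ only at times $K$, $K+1$ and $K+y$. This changes the gap vector from $(y,K-y)$ to $(y-1,K-y+1)$. The same untimed word thus translates all stored faces at once.

### 3.2 Analysis of the Construction

Theorem 1 gives the upper bound. Theorem 2 shows that the construction meets it.

**Theorem 1.** *Every ERA $\mathcal A$ with $n$ locations and constants at most $K$ satisfies $\log D(\mathcal A)\le\kappa_knK^{k-1}+O(nK^{k-2})$.*

*Proof.* Given $w$, list the letters as $b_1,\dots,b_k$ by their last occurrence in $w$, with absent letters first. Then $p_{b_1}\le\dots\le p_{b_k}$ throughout $S_w$. A bounded face with this order is determined by its location, its pattern, and a nondecreasing sequence of $k-1$ integer parts in $\{0,\dots,K\}$. So, for each of the $k!$ orders, $[S_w]$ is a subset of a fixed set of at most $nP_k\binom{K+k-1}{k-1}+O(nK^{k-2})$ regions. Now apply (1). ∎

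For the lower bound, we first check that the four kinds of transitions do not interfere. Let $\varphi=p_1-p_k=x_k-x_1$, which does not change while time passes. We distinguish four types of configurations.

- *Waiting:* reached by ticks alone. All clock differences are at most $R$.
- *Type $(s,i)$*, for $1\le i<k$: just reached by steps $1,\dots,i$ of script $s$. Here $t_s\le\varphi<t_s+1$, and the last letter is $a_i$.
- *Data:* the last letter is $a_i$, and the sequence $p_{i+1},p_{i+2},\dots,p_i,p_{i+1}+K$ (with cyclic indices) increases by at least $H$ at each step. Here $H\le|\varphi|\le K-H$.
- *End:* the location is $0$, the last letter is $a_k$, and $\varphi<-(K-H)$.

**Lemma 1.** *Every run is a prefix of a sequence of the following form: ticks, one write script, data transitions, one read script, end loops. Data transitions lead from data configurations to data configurations, and the deleted boxes are never needed for them.*

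*Proof.* We argue by induction on the run. Ticks and first steps of write scripts require $|\varphi|\le R$, so they apply only to waiting configurations. The first step of a read script fixes $x_1$ to an integer, and so gives $\varphi$ the unit class of $y^s_k-K\in[-(K-H),-H]$. It applies only to data configurations.

Step $i\ge2$ of script $s$ requires $|\varphi-t_s|<3$, and it requires $x_{i-1}$ to be strictly the smallest clock. It applies only to type $(s,i-1)$. The end loop applies only to end configurations.

In a data guard, the largest clock difference lies between $H-1$ and $K-H$. This excludes waiting and end configurations, and the deletion excludes the types $(s,i)$. Each deleted box satisfies $|\varphi-t_s|<5$ for some $s$, so it cannot be entered from a data configuration. From a data configuration, a data transition either repeats the last letter after one time unit, or reads the cyclically next letter when its clock is $K$. In both cases the guard makes the result a data configuration.

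Step $j$ of a write script fixes the unit class of $x_i=p'_j-p'_i$ for all $i<j$. So write script $s$ ends in the face $(0,y^s)$, which is of data type. The last step of read script $s$ has $x_1>K-t_s-1>K-H$, so it produces an end configuration. The end loop preserves this type. ∎

Let $\rho_0=a_1\cdots a_k$. Let $\rho_i$ be $\rho_0$ with $a_i$ doubled, and for $s\le\sigma$ let

$$\omega_s=a_1\cdots a_{k-1}\,a_k^{s+2}\,\rho_0 .$$

A *program* is a concatenation of such words. For a program $w$, let $\mathrm{Data}(w)\subseteq\mathbb Z_n\times V$ be the set of faces of the data configurations in $S_w$. Write $e_1,\dots,e_k$ for the unit vectors, with $e_0=e_k$, and put $v_s=(s+1)(e_{k-1}-e_k)$.

**Lemma 2.** *Let $w$ be a program.*

*(a) Appending $\rho_0$, $\rho_i$ or $\omega_s$ translates $\mathrm{Data}(w)$ by $(1,0)$, $(1,e_{i-1}-e_i)$ or $(2,v_s)$, respectively, and discards the elements with a gap below $H$. Appending $\omega_s$ then adds $(0,y^s)$. Nothing else is added.*

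*(b) The word $w\rho_0a_k^K$ is accepted if and only if $(0,y^s)\in\mathrm{Data}(w)$ for some $s>\sigma$.*

*Proof.* (a) Under data transitions, a letter $a_i$ that differs from the previous letter adds $K$ to $p_i$. Each repetition adds a further $1$, and is allowed exactly when the $i$th gap stays at least $H$. This gives the translations.

By Lemma 1, new elements come only from write scripts. The waiting run reads one letter per time unit. It survives every program, because each factor $a_1^+\cdots a_k^+$ has at most $R/2$ letters. To start write script $s$, this run must read $a_1$ directly after $a_k$, with $p_k-p_{k-1}=s+2\ge3$. That happens exactly in the middle of $\omega_s$. There the configuration is a translate of the start of the reference run, so the script can be completed.

(b) After $w\rho_0$, a configuration is of waiting, data or end type. Waiting and data configurations cannot read $a_k^K$, because $x_1$ would exceed $R$ or $K-H$. End configurations can. So the word is accepted exactly when $\rho_0$ can be read by some read script $s$.

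Step $i$ of that script fixes $x_i$ to an integer, and hence fixes the unit class of $p_j-p_i$ for each $j>i$. The script must therefore start in the face $(0,y^s)$. Conversely, $S_w$ is a union of faces, so if it meets this face then it contains the start of the reference run. ∎

**Theorem 2.** *For every $k\ge2$ and $\varepsilon>0$ there is a $c$ with the following property. For all $n\ge1$ and $K\ge c$, some deterministic ERA $\mathcal A$ with $n$ locations, at most $cn$ transitions and at most $c$ distinct constants, all at most $K$, satisfies*

$$\log D(\mathcal A)\ge(1-\varepsilon)\kappa_knK^{k-1}.$$

*Proof.* We use the automaton of Section 3.1. Let $h\in\mathbb Z_n$, and let $z$ be an integer vector of sum zero. The words $\rho_i$ can pass units around the cycle of gaps, one at a time, from entries with $z_j<0$ to entries with $z_j>0$. No gap then falls below the smaller of its initial and final values. After padding with copies of $\rho_0$, we get a program $\mu(h,z)$ that translates by $(h,z)$ and discards exactly the elements that end with a gap below $H$.

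*Writing.* Let $(h,y)\in\mathbb Z_n\times X$. Choose $s\le\sigma$ with $y^s$ in the group of $y$, and put $z=y^s-y$. Consider the program

$$\mu(-h-2,\ z-v_s)\ \ \omega_s\ \ \mu(h,-z).$$

It adds the element $(h,y)$. It also returns each stored element of $\mathbb Z_n\times X$ to its place, because $|z_j|<\alpha K/2$ keeps all gaps at least $\alpha K/2-\sigma-1\ge H$. Hence every $Y\subseteq\mathbb Z_n\times X$ equals $\mathrm{Data}(w_Y)$ for some program $w_Y$.

*Reading.* Let $(h,y)\in\mathbb Z_n\times X$. For each $j$, append $\mu(0,z)\mu(0,-z)$ with $z=\lfloor y_j-H\rfloor(e_{j-1}-e_j)$. The element $(h,y)$ survives if it is present. Every survivor $(h',y')$ has $y'_j>y_j-1$ for all $j$. Both vectors sum to $K$, so $|y'_j-y_j|<k$ for all $j$.

Now choose $s>\sigma$ so that $y^s$ has the pattern of $y$, and append $\mu(-h,y^s-y)\,\rho_0a_k^K$. By Lemma 2(b), the result is accepted exactly when some survivor has $h'=h$ and $y'-y=y^{s'}-y^s$ for some $s'>\sigma$. The separation of these vectors forces $s'=s$, and hence $y'=y$.

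This suffix depends only on $(h,y)$, and it is accepted after $w_Y$ exactly when $(h,y)\in Y$. The words $w_Y$ are therefore pairwise inequivalent, and $D(\mathcal A)\ge2^{n|X|}$. ∎

## 4 Untiming without Punctual Guards

The construction above needs the tests $x_i=1$ and $x_i=K$ to keep faces apart. Section 4.1 constructs a memory that tolerates imprecise timing, and Section 4.2 shows that it is nearly optimal.

### 4.1 The Construction

We arrange that timing errors can only increase the counters, so that upward-closed sets of counter values are unaffected. We store one such set in each of many cells. A periodic sweep discards runs that have drifted too far, before they reach the next cell.

Let $d=k-1$ and $\Sigma=\{a_0,\dots,a_d\}$. For integers $m,\gamma,\nu\ge1$, put

$$E=4d+6,\quad\Lambda=(2d+3)m,\quad W=4m+4\Lambda E,\quad M=(\gamma+2)mW,\quad B=3M.$$

**Commands.** There are $4d+5$ commands, numbered from $1$. Each has a displacement $\Delta\in\mathbb Z^d$.

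| Command | Displacement |
|---|---|
| fine moves | $\pm e_i$ for $1\le i\le d$ |
| coarse moves | $\pm We_i$ for $1\le i\le d$ |
| *shift* | $(W,\dots,W)$ |
| *back* | $(-mW,\dots,-mW)$ |
| *turn*, *write*, *read* | $0$ |

Command number $q$ is encoded by the *round* $a_0^qa_1\cdots a_d$. The locations track the position in the round and count the letters $a_0$, so the command is known when $a_1$ is read. The *counters* at the end of a round are $u_i=p_i-p_0-iB$ for $1\le i\le d$. When $a_i$ is read, $x_0-iB$ is the new value of $u_i$, so the guard can test that value.

**Waiting runs.** Initially, the automaton reads rounds in nonaccepting locations and without guards. The one exception is the letter $a_1$ of a *write* round. There the guard $x_0<1$ continues waiting. Alternatively, $a_1,\dots,a_d$ are read with the guards $iB<x_0<iB+1$. The run then becomes *active*, with $u\in(0,1)^d$. Active locations also hold a register $h\in\mathbb Z_\nu$, initially $0$.

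**Active runs.** The round of command $q$ has the following guards:

- $kB-1<x_0<kB$ on the first $a_0$;
- $0<x_0<1$ on each further $a_0$;
- $kB+q-1+\Delta_i<x_i<kB+q+\Delta_i$ on $a_i$, for $i\ge1$.

Thus $p_0$ grows by $kB+q-1-\xi_0$ with $0<\xi_0<q$, and $p_i$ grows by $kB+q-1+\Delta_i+\xi_i$ with $0<\xi_i<1$. So $u_i$ grows by $\Delta_i$ plus an error in $(0,E)$. Arbitrarily small errors are possible as long as all counters stay in $(-M,M)$, because $B=3M$ then keeps the events in the required order.

Three commands have a further effect on active runs.

1. *Turn* adds $1$ to $h$.
2. *Shift* requires each new $u_i$ to lie in $(-M,M)$ and outside $[m,W/2]+mW\mathbb Z$. The allowed set consists of $O(\gamma)$ disjoint open intervals, and each gets its own transition.
3. *Read* requires $h=0$ and $-m<u_i<1$ for each new $u_i$. It leads to the only accepting location, which has no outgoing transitions.

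This ERA is deterministic and uses only strict inequalities. It has $O(\nu)$ locations and $O(\gamma)$ distinct constants, all of size $O(\gamma m^2)$.

### 4.2 Analysis of the Construction

We again begin with the upper bound. Let $\mathcal A$ be any ERA without punctual guards, with $n$ locations and at most $g$ distinct constants, all at most $K$. Let $C$ consist of these constants and $0$.

Fix a letter $a$. An *$a$-line* is a set of configurations obtained by fixing the location and all $p_b$ with $b\ne a$. We identify it with $\mathbb R$ through $p_a$. Its *critical points* are the numbers $p_b\pm c$ with $b\ne a$ and $c\in C$.

An *$a$-segment* of $S_w$ is a connected component of the intersection of $S_w$ with an $a$-line. It is *critical* if its closure contains a critical point. Each line carries $O(g)$ critical segments. We write $|J|$ for the length of a segment $J$, which may be infinite.

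**Lemma 3.** *Suppose that a transition on $b$ leads from $(l,p)\in S_w$ to $(l',p')\in S_{wb}$. Let $J$ and $J'$ be the $a$-segments of $S_w$ and $S_{wb}$ through these configurations. If $J'$ is not critical, then $|J'|\ge|J|$. If moreover $b=a$, then $|J'|\ge|J|+1$.*

*Proof.* Let $I$ be the guard. Define intervals $A$ and $Q$ by

$$A=J,\quad Q=p'_b-I_a\qquad\text{if }b\ne a,$$

$$A=J+I_a,\quad Q=\bigcap_{b'\ne a}(p_{b'}+I_{b'})\qquad\text{if }b=a.$$

In both cases, the same transition reaches every point of $A\cap Q$ on the line of $(l',p')$. This intersection is an interval containing $p'_a$, so it lies in $J'$.

The finite endpoints of $Q$ are critical points of that line. If $A\not\subseteq Q$, one of them lies in the closure of $A\cap Q$, and $J'$ is critical. Therefore $A\subseteq J'$. Finally, $|I_a|\ge1$ because $I$ is not punctual. ∎

**Lemma 4.** *Let $1\le r\le K$. Let $Z$ range over unions of faces whose bounded configurations form $O(r)$ intervals on each $a$-line. Then $[Z]$ can be described with $O(nK^{k-2}r\log(2K/r))$ bits.*

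*Proof.* The unbounded regions take $O(nK^{k-2})$ bits. For the others, choose one $a$-line for each location and each bounded face of $(p_b)_{b\ne a}$. This gives $O(nK^{k-2})$ lines. Since faces are orbits of timed automorphisms, every bounded face meets a chosen line.

The points of $\bigcup_{b\ne a}(p_b+\mathbb Z)$ cut the bounded part of such a line into $O(K)$ points and open intervals. Each piece lies in one face. So the bounded part of $Z$ on the line is specified by choosing $O(r)$ boundaries among $O(K)$ positions, which takes $O(r\log(2K/r))$ bits. ∎

**Theorem 3.** *Let $1\le g\le K$. Every ERA $\mathcal A$ without punctual guards, with $n$ locations and at most $g$ distinct constants, all at most $K$, satisfies*

$$\log D(\mathcal A)=O\bigl(n\sqrt g\,K^{k-3/2}\log(2K/g)\bigr).$$

*Proof.* Put $T=\lceil\sqrt{K/g}\,\rceil$ and $N=kT$. There are only $2^{O(T)}$ words shorter than $N$, so let $|w|\ge N$. Choose a letter $a$ that occurs at least $T$ times among the last $N$ letters of $w$.

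For $1\le j\le N$, write $w=w_jw'_j$ with $|w'_j|=N-j$, and let $Z_j$ be the union of the critical $a$-segments of $S_{w_j}$. Let $F$ be the union of the $a$-segments of $S_w$ of length at least $T$. Then

$$S_w=F\cup\bigcup_{j=1}^N\mathrm{Post}_{w'_j}(Z_j).\tag{2}$$

The right side is clearly contained in the left. Conversely, if a run on $w$ lies outside $Z_j$ after $w_j$ for every $j$, then Lemma 3 applies to each of its last $N$ steps. That run ends in $F$.

Timed automorphisms preserve the sets $S_{w_j}$, map critical points to critical points, and preserve the property of having length at least the integer $T$. So $F$ and the $Z_j$ are unions of faces. Lemma 4 applies to each $Z_j$ with $r=g$. It applies to $F$ with $r=K/T$, because the bounded part of a line has length at most $2K$.

By (2), $[S_w]$ is determined by the last $N$ letters, by $[F]$ and by the sets $[Z_j]$. Together with $a$, these take

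$$O(T)+O\Bigl(nK^{k-2}\bigl(Tg\log(2K/g)+(K/T)\log(2T)\bigr)\Bigr)$$

bits. Both $Tg$ and $K/T$ are $O(\sqrt{gK})$, so the theorem follows from (1). ∎

We return to the automaton of Section 4.1. A *sweep* consists of $m$ *shift* rounds and one *back* round, so its total displacement is zero. For $r,r'\in\{0,\dots,m-1\}^d$, we use the following words, always with as few moves as possible.

- A *move block* is one coarse move or one *turn*, followed by a sweep.
- The *write block for $r$* consists of fine moves adding $-r$, a *write*, fine moves adding $r$, and a sweep.
- The *test for $r'$* consists of fine moves adding $-r'$, followed by a *read*.

Each of these has at most $\Lambda$ rounds. The *nominal value* $\bar u$ of an active run is the sum of the displacements since its activation. Its *error* is $u-\bar u$.

**Lemma 5.** *On a sequence of blocks followed by a test, every active run satisfies $0<u_i-\bar u_i<W/2-m$ at the end of each round.*

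*Proof.* Positivity is clear. Suppose that the run was activated in the write block for $r$, and fix $i$. The shifts of each later sweep take $\bar u_i$ through $m$ consecutive elements of $r_i+W\mathbb Z$. So one of them gives $\bar u_i\equiv r_i\pmod{mW}$. Call these shifts, and the activation itself, *checkpoints*. Each round after the activation comes at most $2\Lambda$ rounds after an earlier checkpoint.

At the activation the error is below $1\le m$. If it is below $m$ at a checkpoint, then it stays below $m+2\Lambda E=W/2-m$ up to and including the next checkpoint, or to the end of the word. At that next checkpoint, $0<r_i+(u_i-\bar u_i)<W/2$. The guard excludes $[m,W/2]$, so the error is again below $m$. ∎

**Theorem 4.** *For every $k\ge2$ there is a $c$ with the following property. For all $n\ge c$ and $c\le g\le K$, some deterministic ERA $\mathcal A$ with only strict inequalities, at most $n$ locations and at most $g$ distinct constants, all at most $K$, satisfies*

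$$\log D(\mathcal A)=\Omega\bigl(n\sqrt g\,K^{k-3/2}\bigr).$$

*For $k=2$, it satisfies $\log D(\mathcal A)=\Omega\bigl(n\sqrt{gK}\log(2K/g)\bigr)$.*

*Proof.* Consider a run activated in the write block for $r$. It begins the test for $r'$ with some register value $h$ and a nominal value $zW+r$, where $z\in\mathbb Z^d$. By Lemma 5, at the *read* it has

$$u_i=z_iW+r_i-r'_i+\eta_i,\qquad0<\eta_i<W/2-m.$$

Since $|r_i-r'_i|<m$, the guard $-m<u_i<1$ forces $z_i=0$ and then $r_i\le r'_i$. So acceptance requires $h=0$, $z=0$ and $r\le r'$ coordinatewise.

Conversely, suppose that these conditions hold and that $|\bar u_i|\le M-1$ throughout. Choose the timing so that the total error in each counter is below $1$. At every *shift* we then have $u_i\in(0,m)+W\mathbb Z$, so the guard holds. The *read* succeeds as well.

A *cell* is a pair $(h,z)\in\mathbb Z_\nu\times\{0,\dots,\gamma m-1\}^d$. Let $Y$ assign to each cell an upward-closed subset $Y(h,z)$ of $\{0,\dots,m-1\}^d$. Form a word $w_Y$ by concatenating, for each cell and each $r\in Y(h,z)$:

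1. move blocks adding $-h$ to the register and $-zW$ to the counters;
2. the write block for $r$;
3. move blocks adding $h$ and $zW$.

This sequence has no net effect on the register and nominal value of earlier runs. A run activated within it ends with register $h$ and nominal value $zW+r$.

Given a cell $(h,z)$ and a vector $r'$, append move blocks adding $-h$ and $-zW$, and then the test for $r'$. Along the whole word, $|\bar u_i|\le(\gamma m-1)W+mW+2m\le M-1$. So the word is accepted exactly when $Y(h,z)$ contains some $r\le r'$, that is, when $r'\in Y(h,z)$. The words $w_Y$ are thus pairwise inequivalent, and

$$\log D(\mathcal A)\ge\nu(\gamma m)^d\log U,$$

where $U$ is the number of upward-closed subsets of $\{0,\dots,m-1\}^d$.

The coordinate sum takes at most $dm$ values, so one of its level sets is an antichain with at least $m^{d-1}/d$ elements. Distinct subsets of an antichain have distinct upward closures. Hence $\log U\ge m^{d-1}/d$. For $d=1$ we have $U=m+1$.

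Choose $c$ so that the automaton has at most $c\nu$ locations and at most $c\gamma$ distinct constants, all at most $c\gamma m^2$. Take $\nu=\lfloor n/c\rfloor$, $\gamma=\lfloor g/c\rfloor$ and $m=\lfloor\sqrt{K/g}\rfloor$. Then

$$\nu\gamma^dm^{2d-1}=\Omega\bigl(n\sqrt g\,K^{d-1/2}\bigr).$$

For $d=1$ we gain the further factor $\log(m+1)=\Omega(\log(2K/g))$. ∎

**Comparison.** Lin et al. [12] state a bound of $O(|\Sigma|\,|G_{\mathcal A}|\,n^2+n\log|\pi|)$ membership queries for TL\*. Here $\pi$ is a counterexample and $G_{\mathcal A}$ is the partition induced by the guards, so $|G_{\mathcal A}|\le(2g+1)^k$. They also state that the output has the fewest possible locations.

The first phase of TL\* ends with at least $D(\mathcal A)$ prefixes in its table, and each of them has been queried. The second phase only adds or splits prefixes, and uses them as locations. Now take $k=2$ and $n=1$ in Theorem 2. For any fixed $\varepsilon>0$ and large $K$, we obtain a target with a bounded number of transitions, bounded $|G_{\mathcal A}|$, and two locations after completion. On this target, TL\* asks at least $2^{(2-\varepsilon)K}$ membership queries, and any automaton it returns has at least that many locations. This is doubly exponential in the number of bits of $K$.

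The term $\log|\pi|$ does not account for this cost. A shortest counterexample in the first phase has fewer than $2D(\mathcal A)$ letters, so its logarithm is $O(K)$ by Theorem 1. Both stated guarantees therefore fail for the algorithm as specified. By Theorem 4, forbidding equality tests still leaves $2^{\Omega(\sqrt K\log K)}$ queries for two events and bounded $n$ and $g$. By contrast, for a fixed alphabet the region-based automata of [11] have size polynomial in $n$ and $K$.

These lower bounds also apply to the running time of any other method that builds an explicit DFA for the untimed language. They do not apply to a variant in which the Teacher answers the first phase from the transition graph of a chosen automaton, in line with the reading in [13]. That variant learns a different language, which in general contains words that no timing realizes.

## 5 Conclusion and Future Work

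For a fixed alphabet, we determined the worst-case size of the untimed DFA of an ERA, including the leading constant of the exponent as $K\to\infty$. For a bounded number of constants, excluding punctual guards lowers the power of $K$ in that exponent from $k-1$ to $k-3/2$. In neither case can a learner that starts from the untimed DFA be independent of $K$.

Our bounds without punctual guards match for $k=2$, but for $k\ge3$ they differ by the factor $\log(2K/g)$. We leave that factor open. It would also be interesting to find bounds that are uniform in the size of the alphabet.
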